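# Coordination Beyond Circular Orders: The Cost of the Smallest Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reasoning attempts that supply each finding form an arc of a circular order, one sampling rule removes every avoidable repeat while preserving each attempt's selection probability. We determine how far this guarantee extends. Two patterns obstruct it: a claw, and an odd cycle of contributor groups that leaves some attempt untouched. Let $g$ be the number of groups in the smallest such pattern. For $g\ge5$, the worst-case coverage loss against the union bound is exactly $1/(2g)$, however many attempts there are. Without either pattern the loss is zero, and for $g=3$ it lies between $1/6$ and $1/e$. The only possible losses below $1/6$ are therefore $1/10,1/14,1/18,\ldots$ and $0$. The same patterns decide whether coordination can be learned at rate $1/n$ from $n$ independent complete observations. On every family without them, one learner has expected regret at most $10k/(n+1)$ at batch size $k$. On every other family, some selection probabilities force worst-case regret $\Omega(n^{-1/2})$, even if the family is known.

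## 1 Introduction

A limited budget forces a choice of which reasoning attempts to finish. Anonymous (2026) values this choice by the distinct findings the finished attempts supply. Their Theorem 1 assumes that the attempts supplying each finding are consecutive on a hidden circle. Systematic sampling (Madow, 1949) is then optimal for all findings at once, and a suitable order can be learned with regret $O(M/n)$ for $M$ attempts and $n$ observations.

The circle is a sufficient condition, and a fragile one: adding an attempt that supplies nothing can destroy it. We ask **which overlap structures permit lossless coordination, how much the others must lose, and when fast learning survives.**

**Finding the exact loss.** Two explicit patterns force every rule to lose coverage. Our main result is that, once the three-group patterns are excluded, the smallest remaining pattern is the worst case for the entire family. Larger batches, unequal probabilities, and interactions among many patterns add nothing to the worst-case loss. As a special case, we characterize the families that lose nothing.

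**Locating the limit of fast learning.** The $1/n$ rate extends from circular orders to every family without these patterns, and the learner need not know the family. A single pattern makes that rate impossible for some selection probabilities.

## 2 Coordination and its obstructions

### 2.1 What a selection rule can lose

Suppose five equally valuable findings are supplied by the pairs of analyses
$$\{1,2\},\ \{2,3\},\ \{3,4\},\ \{4,5\},\ \{5,1\}.$$
These are arcs of a circle. Now add a sixth analysis that supplies nothing, and finish three analyses, selecting each with probability $1/2$. Every finding is supplied once on average. No batch takes exactly one analysis from all five pairs, however, so repeats and misses must occur.

In general, let $E$ be a set of $M$ *actions* and $\mathcal H$ a family of subsets, called *groups*. A finding's contributors form a random group $B$ with law $\mu$ on $\mathcal H$. We normalize the total value of findings to one.

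For $x\in[0,1]^E$, write $x(B)=\sum_{i\in B}x_i$. A *rounding* of $x$ is a law $Q$ of a random set $S\subseteq E$ with $\Pr(i\in S)=x_i$ for all $i$. When $k=x(E)$ is an integer, a *rule* is a rounding with $|S|=k$ always. Its coverage is $J_\mu(Q)=\Pr(S\cap B\ne\varnothing)$, and $\mathrm{OPT}_x(\mu)$ is the largest coverage of a rule.

The union bound limits the chance of hitting $B$ to $\min\{1,x(B)\}$. The *loss* on $B$ is the shortfall
$$\ell_Q(B)=\min\{1,x(B)\}-\Pr(S\cap B\neq\varnothing)=
\begin{cases}\mathbb E(|S\cap B|-1)_+,&x(B)\le1,\\ \Pr(S\cap B=\varnothing),&x(B)\ge1.\end{cases}\tag{1}$$
The *coordination loss* of the family is
$$\Lambda(\mathcal H)=\sup_{x:\ x(E)\in\mathbb Z}\ \min_{\text{rules }Q}\ \max_{B\in\mathcal H}\ \ell_Q(B).\tag{2}$$

This quantity has two readings. By the minimax theorem, it is the largest gap between $\mathbb E_\mu\min\{1,x(B)\}$ and $\mathrm{OPT}_x(\mu)$. It is also the price of not knowing the frequencies $\mu$. Indeed, systematic sampling can give any single group zero loss, so
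$$\max_B\ell_Q(B)=\max_\mu\,[\mathrm{OPT}_x(\mu)-J_\mu(Q)].$$

### 2.2 Two patterns that force a loss

The *trace* of a group $B$ on a set $U$ is $B\cap U$.

- A **claw** consists of three groups whose traces on four distinct actions $v,a,b,c$ are $\{v,a\},\{v,b\},\{v,c\}$.
- A **cycle** of length $L\ge3$ consists of groups $R_1,\ldots,R_L$ whose traces on distinct actions $d_1,\ldots,d_L$ are $\{d_i,d_{i+1}\}$, with indices modulo $L$. A **spare** is an action in none of the $R_i$. A *triangle* is a cycle of length three.

An *obstruction* is a claw or an odd cycle with a spare. Let $g=g(\mathcal H)$ be the smallest number of groups in an obstruction, with $g=\infty$ if there is none. A finite $g$ is odd, and the obstruction involves $g+1$ actions, counting one spare for a cycle. The example above has $g=\infty$ before the sixth analysis is added and $g=5$ afterward.

## 3 What the smallest obstruction determines

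### 3.1 How much coverage must be lost?

**Theorem 1 (exact coordination loss).** Let $g=g(\mathcal H)$, and read $1/\infty$ as zero.

(a) If $2k<g$, every $x$ with integer sum $k$ has a rule with zero loss on all groups.

(b) If $g<\infty$, there are a vector $x\in\{0,\tfrac12\}^E$ with sum $(g+1)/2$ and a law $\mu$ under which every rule has mean loss at least $1/(2g)$.

(c) If $5\le g\le\infty$, then
$$\boxed{\Lambda(\mathcal H)=\frac1{2g}.}\tag{3}$$

(d) If $g=3$, then $1/6\le\Lambda(\mathcal H)\le1/e$, and neither constant can be improved.

For finite $g\ge5$, the worst loss over batch sizes up to $K$ is thus a single step. It is zero until $K$ reaches $(g+1)/2$ and equals $1/(2g)$ from then on. Every value in Eq. (3) occurs, as a cycle of $g$ pairs with one idle action shows. No family has a loss strictly between $1/10$ and $1/6$, or between $1/14$ and $1/10$.

The main work is the upper bound in (c). We decompose $x$ into extreme points of a polytope on which the union bounds are linear. At each extreme point, we show that the fractional actions split into disjoint circles, on which the groups of mass one are arcs of equal length. Each circle contains an odd cycle, of some length $L$, and can be rounded with loss at most $1/(2L)$.

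It remains to prove $L\ge g$. This is delicate because short odd cycles without a spare are allowed, and occur even in circular families. We use the integer batch size to exclude them from the decomposition. Apps. A–C give the proof.

### 3.2 When can coordination be learned quickly?

A learner receives $x$ and $n\ge1$ independent complete groups drawn from $\mu$, and returns a rule $\widehat Q$. Its *regret* is $\mathrm{OPT}_x(\mu)-J_\mu(\widehat Q)$.

**Theorem 2 (the boundary of fast learning).**

(a) Suppose $\mu$ is supported on an unknown family with $5\le g\le\infty$, and $x$ has integer sum $k$. Let $\widehat Q$ be any rule minimizing the largest loss on the observed groups. Then
$$\mathbb E[\mathrm{OPT}_x(\mu)-J_\mu(\widehat Q)]\le\frac1{2g}+\frac{10k}{n+1}.\tag{4}$$

(b) Suppose $g(\mathcal H)<\infty$, and take $x$ from Thm. 1(b). For every $n$ and every learner, even one that knows $\mathcal H$, some law $\mu$ on $\mathcal H$ has
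$$\mathbb E[\mathrm{OPT}_x(\mu)-J_\mu(\widehat Q)]\ge\frac1{16}\min\Big\{\frac1g,\frac1{\sqrt{gn}}\Big\}.\tag{5}$$

Worst-case regret $O(1/n)$ at every $x$ is therefore possible exactly when $g=\infty$. Without an obstruction, a learner only needs to discover which groups exist. With one, it must sacrifice some group, and choosing the rarest requires estimating frequencies.

For $g=\infty$, the order $k/n$ cannot be improved in general: the circular examples of Anonymous (2026, App. B.4) have $k=2M/5$ and force regret $\Omega(\min\{1,M/n\})$. App. D proves Thm. 2.

## 4 Consequences

**Circular families have no obstruction.** On any subset of a circle, the two-element traces of arcs join neighbors in the induced circular order. They contain neither a claw nor a cycle that omits a point of the subset. Thm. 1 thus recovers lossless coordination for arcs.

**Count balance is not necessary.** The proof for systematic sampling keeps every count $|S\cap B|$ between $\lfloor x(B)\rfloor$ and $\lceil x(B)\rceil$. Lossless coordination can exist when this is impossible. Take the complements of the five pairs in Sec. 2.1, within the six actions.

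Complementing groups exchanges claws with triangles that have a spare, so neither pattern appears. A five-cycle with a spare would require groups of size two. Hence $g=\infty$. Yet at $x\equiv1/2$, a balanced batch would take exactly one action from each of the five original pairs, which is impossible.

**Families larger than the circle lose at least $1/6$.** A collection of bipartitions of $E$ is *weakly compatible* if it never induces all three divisions of four points into two pairs. Such a collection has at most $\binom M2$ members (Bandelt & Dress, 1992). One pair from each of the three divisions forms a claw or a triangle with a spare. Thus $g\ge5$ holds exactly when the bipartitions $\{B,E\setminus B\}$ are weakly compatible. Consequently, every family with more than $M(M-1)$ proper nonempty groups has $\Lambda\ge1/6$. A circle has exactly $M(M-1)$ such arcs.

## 5 Related work

Anonymous (2026) introduces the model, proves the circular case, and bounds the loss of an imperfect order by its violation probability. For arbitrary families, dependent rounding attains a $1-1/e$ fraction of the union bound (Srinivasan, 2001; Ageev & Sviridenko, 2004). The $1/e$ bound and its example in Thm. 1(d) are standard.

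The closest structural results concern *balanced* hypergraphs, which have no odd cycles. Their packing and covering polytopes are integral (Berge, 1972; Fulkerson et al., 1974). At a fixed batch size, balancedness is neither sufficient nor necessary: a claw is balanced, whereas arcs can form odd cycles. Our proof of Thm. 1(a) adapts Berge's two-color exchange argument (Berge, 1989) to color classes of equal size. Baïou & Barahona (2011) give an integrality criterion of similar shape for a $p$-median relaxation, using small forbidden subgraphs and an odd cycle with a disjoint arc. These results identify when a gap vanishes. Eq. (3) also gives its value when it does not.

The size correction in Lem. A2 follows the alternating-path idea used for stable sets in claw-free graphs (see Calvillo, 1980). Lem. B2 extends the odd-cycle description of extreme fractional matchings (Balinski, 1965). The structure in App. B resembles the strip decompositions of Chudnovsky & Seymour (2005), which Eisenbrand et al. (2008) use to describe stable set polytopes. Our proofs do not use those theorems.

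## 6 Discussion and conclusion

The circular assumption can be weakened exactly to the absence of claws and of odd cycles with a spare. Beyond that boundary, both lossless coordination and the $1/n$ learning rate fail. When $g\ge5$, the smallest obstruction also gives the exact worst-case loss.

For $g=3$, the loss depends on more than $g$, and we only bound it. Our learner uses complete observations and computes a rule for each $x$ separately. It does not produce a single reusable order, which need not exist.

# Appendices

App. A proves Thm. 1(a), (b), and (d). App. B develops the structure used in App. C to prove Thm. 1(c). App. D proves Thm. 2.

## A Forced losses and lossless exchanges

We first compute the loss forced by an obstruction, then improve roundings two batches at a time. An *exchange* replaces two sets $S,S'$ in the support of a rounding by two sets with the same union and intersection. Moving a small, equal probability from the old sets to the new ones preserves $x$.

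### A.1 The loss forced by an obstruction

*Proof of Thm. 1(b).* Put $x=1/2$ on the $g+1$ actions of a smallest obstruction and $x=0$ elsewhere. Its groups $R_1,\ldots,R_g$ each have mass one, carried by a pair. A batch *splits* a pair if it contains exactly one member. By both cases of Eq. (1), $\ell_Q(R_i)$ is half the probability that the $i$th pair is not split.

No batch splits all pairs of an odd cycle. Splitting all pairs of a claw requires one or three of its actions, whereas $k=2$. Every rule therefore satisfies
$$\sum_{i=1}^g\ell_Q(R_i)\ge\tfrac12.\tag{A1}$$
Take $\mu$ uniform on these groups. □

### A.2 Batches below the smallest obstruction

**Lemma A1.** If $U\subseteq E$ has even size less than $g$, it has a two-coloring with equal classes in which every trace of size at least two receives both colors.

*Proof.* We use induction on $|U|$, starting from the empty set. Let $\Gamma$ be the graph of two-element traces on $U$. A vertex of degree at least three would give a claw. An odd cycle of $\Gamma$ would have a spare in $U$, since $|U|$ is even. Either obstruction would have fewer than $|U|$ groups. So $\Gamma$ is a disjoint union of paths and even cycles.

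Choose two actions $u,v$ as follows.

- If $\Gamma$ has a cycle, take two adjacent vertices on it.
- Otherwise, if $\Gamma$ has an edge, take an end of a nontrivial path and its neighbor.
- Otherwise take any two vertices.

Color $U\setminus\{u,v\}$ by induction. We can give $u$ and $v$ opposite colors so that all edges of $\Gamma$ are split. In the first case, the rest of the cycle is an alternately colored path with an even number of vertices, so its ends have different colors. In the other cases, at most one edge joins $\{u,v\}$ to the rest.

A trace of size at least two either contains two actions outside $\{u,v\}$, contains both $u$ and $v$, or is an edge of $\Gamma$. In each case it receives both colors. □

*Proof of Thm. 1(a).* Choose a rule minimizing $\sum_B\ell_Q(B)$, and suppose $\ell_Q(B_0)>0$. A group that is always hit, or never hit twice, has zero loss. The support therefore contains $S,S'$ with $|S\cap B_0|\ge2$ and $S'\cap B_0=\varnothing$.

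The set $U=S\triangle S'$ has even size at most $2k<g$. Color it by Lem. A1, and add each color class to $S\cap S'$ to obtain two new batches of size $k$. A group meeting $S\cap S'$ is still hit by both. Any other group $B$ is hit by $\min\{2,|B\cap U|\}$ of the new batches, which is at least as many as before. For $B_0$, this number rises from one to two. The exchange lowers the total loss, a contradiction. □

### A.3 Restoring the batch size

**Lemma A2.** Suppose $\mathcal H$ has no claw and $x(E)=k$ is an integer. For every rounding of $x$, there is a rule whose loss on each group is no larger.

*Proof.* Among roundings with no larger losses, choose one minimizing $\mathbb E|S|^2$. If it is not a rule, its support contains $S,S'$ with $|S|\ge|S'|+2$.

Consider pairs with one end in $S\setminus S'$ and the other in $S'\setminus S$. Choose an inclusion-minimal set $F$ of them such that every group meeting both differences contains a pair of $F$. By minimality, each pair of $F$ is the only such pair in some group. Three pairs sharing an action would therefore give a claw. So $F$ is a bipartite graph on $S\triangle S'$ with degrees at most two.

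Some component has more actions from $S$ than from $S'$, and its excess is exactly one. Swap that component between the two sets. All pairs of $F$ stay split, so no group is hit by fewer of the two sets. The sizes become $|S|-1$ and $|S'|+1$. This exchange lowers $\mathbb E|S|^2$, a contradiction. □

### A.4 Obstructions with three groups

*Proof of Thm. 1(d).* The lower bound follows from (b). For the upper bound, every integer-sum $x$ has a rule with $\Pr(S\cap B=\varnothing)\le\prod_{i\in B}(1-x_i)$ for all $B$ (Srinivasan, 2001). With $s=x(B)$, its loss is at most $\min\{1,s\}-1+e^{-s}\le1/e$.

To approach $1/e$, take all $m$-subsets of $mk$ actions and $x\equiv1/m$. Every batch misses a fraction $\binom{mk-k}{m}/\binom{mk}{m}$ of the groups. Let $k\to\infty$ and then $m\to\infty$.

To attain $1/6$, take the three pairs of a claw on four actions. Only $k=2$ can incur loss. In that case, Eq. (1) gives
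$$\ell_Q(B)=\min\{\Pr(S=B),\ \Pr(S=E\setminus B)\}.$$
For each group, remove this much probability from both $B$ and $E\setminus B$. Spread the removed probability uniformly over all six batches. This preserves $x$ and makes each loss at most $1/6$. □

## B Families without claws or triangles

Throughout this appendix, $\mathcal A$ is an antichain of nonempty subsets of a finite set $U$: no member contains another. We assume it has no claw and no triangle, with or without a spare. We organize its members into a graph and use a counting argument to identify the extreme case.

### B.1 A graph of neighboring groups

A set $B$ lies *between* $B'$ and $B''$ if $B'\cap B''\subseteq B\subseteq B'\cup B''$. Define a graph $N$ on $\mathcal A$ by joining two distinct members when they intersect and no third member lies between them. Write $B\sim B'$ for adjacency. A *hub* is a member with at least three neighbors.

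**Lemma B1.**

(i) Among three distinct, pairwise intersecting members, one lies between the other two.

(ii) Two intersecting members are joined in $N$ by a path whose members all lie between them.

(iii) A hub has pairwise disjoint neighbors. It does not lie between two other members that intersect.

(iv) If $\mathcal A$ covers $U$ and $N$ is connected with no hub, then no cycle of $\mathcal A$ has a spare in $U$.

*Proof.* (i) Since there is no triangle, one member, say $B_1$, contains $B_2\cap B_3$. The three thus share an action. Since there is no claw, one is contained in the union of the others. If $B_2\subseteq B_1\cup B_3$, then $B_2\subseteq B_1$, which is impossible. The same holds for $B_3$. Hence $B_1\subseteq B_2\cup B_3$.

(ii) Use induction on $|B'\triangle B''|$. If $B'$ and $B''$ are not adjacent, some third member $B$ lies between them. It intersects both, and its symmetric difference with each is smaller. Any set between $B$ and one of them also lies between $B'$ and $B''$. Concatenate the two paths and remove repetitions.

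(iii) By (i) and the definition of adjacency, a member lies between any two of its neighbors that intersect. Suppose a hub $H$ has intersecting neighbors $B_1,B_2$, so that $H\subseteq B_1\cup B_2$. A third neighbor $B_3$ then meets one of them, say $B_1$, which gives $H\subseteq B_1\cup B_3$. Thus $\varnothing\ne H\setminus B_1\subseteq B_2\cap B_3$, and $H\subseteq B_2\cup B_3$ as well. Each action of $H\setminus B_i$ now lies in both of the other two neighbors. Choosing one for each $i$ gives a triangle.

Next suppose $H$ lies between other members $B',B''$ that intersect. By (ii), it has neighbors $C'\supseteq H\cap B'$ and $C''\supseteq H\cap B''$. Both contain $B'\cap B''$, so $C'=C''$. Then $H\subseteq C'$, a contradiction.

(iv) Suppose the cycle $R_1,\ldots,R_L$ has a spare $z$, and choose a member $Z\ni z$. The graph $N$ is a path or a cycle. We can therefore order $\mathcal A\setminus\{Z\}$ linearly so that the remaining edges join consecutive members.

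The path from $R_i$ to $R_{i+1}$ given by (ii) avoids $Z$, since its members lie in $R_i\cup R_{i+1}$. It avoids every other $R_j$, since its members contain $d_{i+1}$. So $R_i$ and $R_{i+1}$ are consecutive among the $R_j$ in the linear order, for every $i$ modulo $L$. This fails at the first $R_j$ in that order. □

### B.2 Counting ends

For an action $v$, let $N_v$ be the subgraph induced by the members containing $v$. It is connected by (ii) and has degrees at most two by (iii). It is therefore a path, a cycle, or empty. The sum of $2-\deg_{N_v}(B)$ over its members is two for a path and zero otherwise.

For weights $w\ge0$ on $U$, exchanging the order of summation gives
$$\varepsilon_w(B):=2w(B)-\sum_{B'\sim B}w(B\cap B'),\qquad\sum_{B\in\mathcal A}\varepsilon_w(B)\le2w(U).\tag{B1}$$
If $B$ has degree $d$ in $N$, then direct calculation and (iii) give
$$\varepsilon_w(B)=(2-d)\,w(B)+\sum_{B'\sim B}w(B\setminus B')\quad(d\le2),\qquad
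\varepsilon_w(B)\ge w(B)\quad(d\ge3).\tag{B2}$$

A *$p$-arc* of $\mathbb Z_m$ is a set $[t,t+p-1]$ of $p$ consecutive residues.

**Lemma B2.** Suppose every member has at least two actions and the members' indicator vectors span $\mathbb R^U$. Then $U$ is partitioned into *blocks*, each identified with some $\mathbb Z_m$, and $\mathcal A$ consists of all $p$-arcs of each block. Here $2\le p<m$ depend on the block, and $m$ is odd if $p=2$.

*Proof.* Take $w\equiv1$. By Eq. (B2), $\varepsilon_w(B)\ge3$ unless $B$ has degree two, since a hub has at least three actions. At degree two, $\varepsilon_w(B)\ge2$, with equality only if $|B\setminus B'|=1$ for both neighbors.

Spanning gives $|\mathcal A|\ge|U|$, so Eq. (B1) forces equality throughout. Hence $N$ is a disjoint union of cycles, adjacent members differ by swapping one action, and every $N_v$ is a path. Members of different cycles are disjoint by (ii).

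Consider one cycle $(B_t)_{t\in\mathbb Z_m}$, whose members have a common size $p$. Each of its actions occupies a proper subpath, and exactly one action enters and one leaves at each step. Name the action entering at $B_t$ by $t$, and suppose it stays for $h_t<m$ members.

We claim $h_{t+1}\ge h_t$. If $h_{t+1}=h_t-1$, two actions leave at the same step. If $h_{t+1}\le h_t-2$, then $B_t,B_{t+1},B_{t+1+h_{t+1}}$ occur in that order on the path $N_t$. By (ii), the middle member lies between the outer two. But it contains action $t+1$ and they do not.

So $h_t$ is constant around the cycle. Counting incidences gives $h_t=p$, and hence $B_t=[t-p+1,t]$. Finally, the pairs of an even cycle do not span, so $p=2$ forces $m$ to be odd. □

### B.3 Rounding one block

**Lemma B3.** Each block in Lem. B2 has $m\ge3p-2$. Its arcs contain an odd cycle, of some length $L$, such that the constant vector $1/p$ has a rounding with loss at most $1/(2L)$ on every $p$-arc. If $p=2$, we can take $L=m$.

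*Proof.* The arcs contain a cycle of length $L$ whenever
$$3\le L\le m\le L(p-1)\qquad\text{and}\qquad3m\ge L(p+1).\tag{B3}$$
To see this, put $d_j=\lfloor jm/L\rfloor$. Each step lies between $1$ and $p-1$, and any three consecutive steps total at least $p+1$. Some $p$-arc strictly between $d_{j-1}$ and $d_{j+2}$ therefore contains $d_j$ and $d_{j+1}$. Since there is no triangle, the case $L=3$ gives $m\ge3p-2$.

Write $m=\alpha p+r$ with $0\le r<p$. Choose $\{0,p,\ldots,\alpha p\}$ with probability $r/p$ and $\{0,p,\ldots,(\alpha-1)p\}$ otherwise, then rotate uniformly. Each action is selected with probability $(\alpha+r/p)/m=1/p$. The first set hits every arc, and the second misses exactly $r$. The loss on each arc is thus
$$\Big(1-\frac rp\Big)\frac rm\le\frac p{4m}.\tag{B4}$$

If $p=2$, take $L=m$. If $(m,p)=(7,3)$, take $L=5$, which satisfies Eq. (B3). The loss is then $2/21<1/10$.

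In every other case, $p\ge3$ and $m\ge3p-2$ give $2m/p\ge5$. Let $L\ge5$ be the largest odd integer at most $2m/p$. Then $p/(4m)\le1/(2L)$, $L\le m$, and $3m\ge3Lp/2\ge L(p+1)$. Also $p(L-2)\ge3L-6\ge2L-2$, so
$$2m<p(L+2)\le2L(p-1)+2.$$
Thus $m\le L(p-1)$, and Eq. (B3) holds. □

## C The matching upper bound

We prove Thm. 1(c). Parts (a) and (b) handle $g=\infty$ and the lower bound. Fix an odd $g\ge5$, and assume only that $\mathcal H$ has no obstruction with fewer than $g$ groups. In particular, it has no claw, and the groups of any odd cycle shorter than $g$ cover $E$.

Call a vector *good* if it has a rounding with loss at most $1/(2g)$ on every group. By Lem. A2, it suffices to prove that every integer-sum vector is good.

### C.1 A block controls every group that meets it

**Lemma C1.** Let $Y\subseteq U\subseteq E$, where $Y$ is identified with $\mathbb Z_m$, $p\ge2$, and $m\ge3p-2$. Suppose every $p$-arc of $Y$ is the trace on $U$ of a group. If a group $R$ meets $Y$, then $R\cap U$ contains a $p$-arc or lies within one.

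*Proof.* Assume $R$ contains no $p$-arc. We first show that it cannot contain both $v$ and $v+p-1$ for any $v\in Y$.

If it does, it omits some $u$ strictly between them, so $p\ge3$. On the actions $v,u,v+p-1$, the group $R$ forms a triangle with the groups whose traces are $[v-1,v+p-2]$ and $[v+1,v+p]$. This triangle has no spare, so
$$R\supseteq Y\setminus[v-1,v+p].\tag{C1}$$
The right side consists of $m-p-2$ consecutive actions, which forces $m\le2p+1$. Together with $m\ge3p-2$, this gives $(m,p)=(7,3)$. Taking $v=0$, we have $0,2,4,5\in R$ and hence $6\notin R$. Now Eq. (C1) applies with $v=5$ and gives $3\in R$. So $R$ contains the arc $\{2,3,4\}$, a contradiction.

Thus, for each $v\in R\cap Y$, neither of $v\pm(p-1)$ is in $R$. An action of $R\cap U$ outside $[v-p+1,v+p-1]$ would give a claw formed by $R$ and the groups with traces $[v-p+1,v]$ and $[v,v+p-1]$. Therefore
$$R\cap U\subseteq[v-p+2,\ v+p-2]\qquad\text{for every }v\in R\cap Y.$$
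Fix $v$, and let $a\le b$ be the extreme actions of $R$ in this interval. The same inclusion at $a$ shows that their circular distance is at most $p-2$. The other way around the circle has length $m-(b-a)\ge p+2$. Hence $b-a\le p-2$, and $R\cap U$ lies within an arc. □

### C.2 Reduction to extreme points

Given $x$ with integer sum $k$, define
$$P(x)=\{z\in[0,1]^E:\ z(B)\le1\text{ if }x(B)\le1,\ \ z(B)\ge1\text{ if }x(B)\ge1,\ \text{ for all }B\in\mathcal H\}.$$
Each function $\min\{1,z(B)\}$ is affine on $P(x)$. Mixing roundings of points of $P(x)$ therefore averages their losses. In particular, a convex combination of good points of $P(x)$ is good.

It suffices to treat a vertex of $P(x)\cap\{z(E)=k\}$, which we rename $x$. Discard the groups containing an action of probability one, since they have zero loss. Then delete all actions of probability zero or one, passing to traces and adjusting $k$. This creates no obstruction. If no action remains, we are done. Otherwise $0<x_i<1$ for all $i$, and $x$ is the unique solution of
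$$z(B)=1\quad(B\in\mathcal A),\qquad z(E)=k,\qquad\text{where }\mathcal A=\{B\in\mathcal H:x(B)=1\}.\tag{C2}$$
The equations indexed by $\mathcal A$ alone define an affine space $D$ of dimension at most one. It contains $P(x)$, now formed from the reduced $x$ and $\mathcal H$. We claim that
$$\text{if }w\in D\cap(0,1)^E\text{ has integer sum, then }2w(E)>g(\mathcal A)\ge g.\tag{C3}$$
If not, then $2w(E)<g(\mathcal A)$ by parity, and Thm. 1(a) gives a rule for $w$ with zero loss on $\mathcal A$. Each batch in its support has size $w(E)$ and meets every member of $\mathcal A$ exactly once. The system in Eq. (C2) has full column rank, so the batch's indicator equals $w$. This is impossible.

Applying Eq. (C3) to $x$ shows that $k\ge3$ and that $\mathcal A$ contains an odd cycle with a spare. The family $\mathcal A$ is an antichain of sets of size at least two, since $0<x_i<1$. It has no triangle, because three overlapping groups of mass one cannot cover a total mass $k\ge3$. App. B therefore applies to $\mathcal A$.

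We finish by showing that every vertex $y$ of $P(x)$ is good. Let $U=\{i:0<y_i<1\}$, and let $\mathcal A_y$ consist of the nonempty traces on $U$ of groups with $y(B)=1$. Each of these traces has $y$-mass one, so they form an antichain of sets of size at least two. Their indicators span $\mathbb R^U$, since $y$ is a vertex. App. C.3 proves two facts.

**(F1)** The family $\mathcal A_y$ has no triangle, so Lem. B2 divides $U$ into blocks.

**(F2)** In each block, the cycle from Lem. B3 has length $L\ge g$.

These facts imply that $y$ is good. The arc equations have a unique solution, so $y=1/p$ on each block. Round the blocks independently by Lem. B3, and select all actions with $y_i=1$. A group that contains such an action, or misses $U$, has zero loss. By Lem. C1, the trace of any other group contains an arc or lies within one. By the corresponding case of Eq. (1), its loss is at most that arc's loss, which is at most $1/(2g)$.

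### C.3 Excluding short cycles

**Case 1: the hypergraph $(E,\mathcal A)$ is disconnected.** An action in no member counts as a component. The total rank is at least $|E|-1$, so the members in some component $Y\ne E$ span $\mathbb R^Y$. By Lem. B2, they are the $p$-arcs of a single block. Since $y\in D$, it equals $1/p$ on $Y$.

Apply Lem. C1, taking traces on all of $E$. Any group that meets $Y$ and has $y(B)=1$ then has an arc of $Y$ as its trace on $U$. So a cycle of $\mathcal A_y$ either uses only arcs of $Y$ or comes from groups disjoint from $Y$.

In the first situation the arcs are themselves groups, and any action outside $Y$ is a spare. In the second, any action of $Y$ is a spare. All odd cycles of $\mathcal A_y$ therefore have length at least $g$. This proves (F1) and (F2).

**Case 2: the hypergraph $(E,\mathcal A)$ is connected.** The graph $N$ of $\mathcal A$ is connected by Lem. B1(ii). Since $\mathcal A$ has a cycle with a spare, Lem. B1(iv) gives a hub $H$. It has three disjoint neighbors, each of $y$-mass one, so $y(E)\ge3$.

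A triangle in $\mathcal A_y$ would come from three groups of $y$-mass one that cover $E$ and overlap in positive mass. That would give $y(E)<3$. This proves (F1).

For (F2), suppose a block $Y$ has $L<g$. The groups of its cycle cover $E$ and carry all their $y$-mass in $Y$. Hence $y$ vanishes outside $Y$, and every member of $\mathcal A$ has a $p$-arc as its trace on $Y$. There are three possibilities.

*Suppose $p=2$.* Then $m=L\le g-2$ and $y(E)=m/2$, while $x(E)>g/2$. Some point $w$ strictly between $y$ and $x$ has integer sum $(m+1)/2$. It lies in $D\cap(0,1)^E$ and has $2w(E)<g$. This contradicts Eq. (C3).

*Suppose $p\ge3$ and $Y=E$.* Then $H$ and its three disjoint neighbors are $p$-arcs. Each neighbor contains one of the two endpoints of $H$, which is impossible.

*Suppose $p\ge3$ and $Y\ne E$.* Then $D$ is the line through $x$ and $y$, and $y$ is its only point vanishing outside $Y$. The traces of $\mathcal A$ on $Y$ therefore have rank $m$, so they include all $m$ arcs. Write $H\cap Y=[t,t+p-1]$, and choose $B',B''\in\mathcal A$ with traces $[t-1,t+p-2]$ and $[t+1,t+p]$.

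All three members contain $t+1$. Only $B'$ contains $t-1$, and only $B''$ contains $t+p$. By Lem. B1(i), $H$ lies between $B'$ and $B''$. This contradicts Lem. B1(iii).

Thus (F2) holds, and the proof of Thm. 1 is complete. □

## D Learning on either side of the boundary

For the upper bound, Eq. (B1) limits the total distance from each observed group to the others. For the lower bound, we hide which group of an obstruction is rarest.

### D.1 Distances within a family

**Lemma D1.** Let $C_1,\ldots,C_s\subseteq E$ have no claw and no triangle, and let $x\ge0$ have sum $k$. Then
$$\sum_j\min\Big\{x(C_j),\ \min_{i\ne j}x(C_j\setminus C_i)\Big\}\le2k,\qquad
\sum_j\min\Big\{x(C_j),\ \min_{i\ne j}x(C_i\setminus C_j)\Big\}\le3k.$$

*Proof.* Empty and repeated sets contribute zero. So do nonmaximal sets in the first sum and nonminimal sets in the second. Deleting them can only increase the remaining terms. We may thus assume an antichain and use App. B with $w=x$.

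By Eq. (B2), each term of the first sum is at most $\varepsilon_x(C_j)$. Eq. (B1) gives the first bound.

For the second, suppose $C$ has a neighbor $C'$ that is not a hub. Bound its term by $x(C'\setminus C)$ and charge that amount to $C'$. Otherwise bound its term by $x(C)$. By Lem. B1(ii), each action of $C$ then lies in a neighboring hub or in no other member. Charge $x(C\cap H)$ to each neighboring hub $H$, and set aside the mass of the unshared actions.

By Eq. (B2) and Lem. B1(iii), each member $C'$ is charged at most $\varepsilon_x(C')$. The charges total at most $2k$, and the unshared actions have total mass at most $k$. □

### D.2 The upper bound

*Proof of Thm. 2(a).* Assume $k\ge1$, since $k=0$ is trivial. Call a group *light* if $x(B)\le1$ and *heavy* otherwise. Every batch is nonempty, so Eq. (1) gives, for every rule,
$$\begin{aligned}
\ell_Q(B)&\le\min\{x(B),\,x(E\setminus B)\},\\
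\ell_Q(B)&\le\ell_Q(B')+x(B\setminus B')&&\text{if }B,B'\text{ are light},\\
\ell_Q(B)&\le\ell_Q(B')+x(B'\setminus B)&&\text{if }B,B'\text{ are heavy}.
\end{aligned}$$

Let $B_1,\ldots,B_n$ be the observations and $B_0$ a fresh group. For $0\le j\le n$, let $\delta_j$ be the smallest of $x(B_j)$, $x(E\setminus B_j)$, and the following quantities over $i\ne j$:

- $x(B_j\setminus B_i)$, when both groups are light;
- $x(B_i\setminus B_j)$, when both groups are heavy.

By Thm. 1(c), $\widehat Q$ loses at most $1/(2g)$ on each observation. Hence $\ell_{\widehat Q}(B_0)\le1/(2g)+\delta_0$.

Fix an action $r$. Divide the $n+1$ groups into four classes, according to whether they are light and whether they contain $r$. The groups avoiding $r$ have no claw, and they have no triangle because $r$ would be a spare.

Replace the groups containing $r$ by their complements. A claw among these complements would give a triangle with a spare among the original groups. A triangle among them would give a claw centered at $r$. So Lem. D1 applies to all four classes.

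Its first bound covers the light groups avoiding $r$ and the heavy groups containing $r$. Its second covers the other two classes. Therefore $\sum_j\delta_j\le10k$, and exchangeability gives $\mathbb E\delta_0\le10k/(n+1)$. Expected regret is at most $\mathbb E\,\ell_{\widehat Q}(B_0)$, which proves Eq. (4). □

### D.3 The lower bound

*Proof of Thm. 2(b).* Use the groups and vector of App. A.1. For each $i$, some batch splits every pair except the $i$th. In a claw, take that pair itself. In a cycle, delete the $i$th edge and take alternate actions along the remaining path, including both ends. Mix this batch equally with its complement among the $g+1$ actions. The resulting rule loses $1/2$ on $R_i$ and nothing on the other $R_j$. With Eq. (A1), this shows that the least mean loss under a law $\mu$ on these groups is $\tfrac12\min_i\mu(R_i)$.

Set $\eta=\tfrac14\min\{1,\sqrt{g/n}\}$. Let $\mu_1$ give $R_1$ and $R_2$ the probabilities $(1-\eta)/g$ and $(1+\eta)/g$, and every other $R_i$ probability $1/g$. Let $\mu_2$ swap the first two probabilities. The regrets $\rho_1,\rho_2\ge0$ of any rule under these laws satisfy
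$$\rho_1(Q)+\rho_2(Q)=\frac2g\sum_i\ell_Q(R_i)-\frac{1-\eta}g\ge\frac\eta g.\tag{D1}$$
The laws of the $n$ observations satisfy
$$\mathrm{KL}(\mu_1^n\,\|\,\mu_2^n)=\frac{2n\eta}g\log\frac{1+\eta}{1-\eta}\le\frac{8n\eta^2}g\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$, so their common part has mass at least $1/2$. Integrating Eq. (D1) over this common part shows that the learner's two expected regrets sum to at least $\eta/(2g)$. One of them is at least $\eta/(4g)$, which is Eq. (5). □
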